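# A Short Proof of the Unlabeled Data Sharing Bound in Kernel Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled trajectories can be used in offline reinforcement learning (RL) by assigning them pessimistic rewards. Lai, Chang and Wu bounded the suboptimality of this method under kernel function approximation. We give a short, self-contained proof of their bound, with the same parameters and confidence level, in all three eigenvalue regimes. It rests on one elementary estimate for ridge regression and uses no martingale inequality or imported information-gain bound. Their algorithm presupposes that the pessimistic reward has a parameter of controlled size in the kernel space. We make this premise explicit and show that the theorem is false if it is dropped. For a small modification of the algorithm, the bound holds without it.

## 1 Introduction

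Offline RL learns a policy from logged trajectories. Transitions are often cheap to record, whereas rewards may require a human judge. A learner may therefore hold a few labeled trajectories and many unlabeled ones.

Yu et al. (2022) give unlabeled transitions zero reward. Hu et al. (2023) use a pessimistic reward estimate in linear Markov decision processes (MDPs). Lai, Chang and Wu (2025), henceforth LCW, extend this approach to kernels and finite horizons. Their main result, Theorem 4.3, bounds the suboptimality by a reward term plus a transition term. Its proof uses a self-normalized martingale inequality, external estimates of information gain, and a comparison between runs of value iteration with different rewards. This suggests a question.

*How much of that machinery does the bound need?*

Our contributions are the following.

- **An elementary proof.** One estimate for ridge regression at fixed points controls both regressions in the algorithm. A telescoping sum then gives the bound (Theorem 4.3).
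- **The role of the reward parameter.** LCW describe their pessimistic reward as having a parameter in the confidence set. We prove their theorem under this premise, and under a weaker one. Their formula for the reward need not produce such a parameter. If the algorithm is run on the formula regardless, the theorem is false (Proposition 4.5).
- **A variant without the premise.** Add the pessimistic reward after the regression, and estimate transitions from the unlabeled data. The bound then holds under the standing assumptions alone, with an even shorter proof (Corollary 4.6).

## 2 Related Works

The only earlier proof of this theorem known to us is that of LCW. Table 1 compares it with ours.

**Table 1.** Ingredients of the two proofs.

| Task | LCW | This paper |
|---|---|---|
| Regression noise | Self-normalized inequality (Chowdhury and Gopalan, 2017) | One Gaussian integral |
| Eigenvalue decay | Information-gain bounds (Yang et al., 2020) | One trace inequality |
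| Suboptimality | Two runs of value iteration, three reward models, and the value difference lemma (Cai et al., 2020) | One run, telescoped |
| Reward confidence at all $H$ steps | A one-step bound is used for all steps | Markov's inequality for a sum |
| Reuse of labeled trajectories in the folds | Not addressed | A net of a Euclidean ball |

The last two rows are gaps in the original argument that our proof closes. LCW also assert that the estimated value is monotone in the reward. Ridge regression does not preserve order, and we do not use this assertion.

### 2.1 Offline Reinforcement Learning

Pessimistic value iteration (PEVI) and its telescoping analysis are due to Jin et al. (2021), whose extended version also treats kernels. Splitting the data across steps follows Rashidinejad et al. (2021) and Xie et al. (2021). Covering a class of value functions is standard (Jin et al., 2020; Yang et al., 2020). Sherman et al. (2024) keep such a class small by discarding poorly covered states, and we use a similar cutoff in the analysis.

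Our Gaussian integral is the device of Hsu et al. (2012). It is the fixed-design form of the method of mixtures used by Abbasi-Yadkori et al. (2011). Truncating the Mercer expansion and bounding the remainder by its trace follows Vakili et al. (2021).

### 2.2 Offline Data Sharing

The pessimistic reward formula comes from Hu et al. (2023). Zhu et al. (2025) analyze pessimistic labels under coverage conditions. Zhang et al. (2026) give a two-term bound for linear MDPs, taking the PEVI guarantee for the relabeled rewards as a hypothesis. Adding an estimated reward outside the transition regression, as in Corollary 4.6, appears in Xu et al. (2022).

## 3 Background

The setting and assumptions are those of LCW.

### 3.1 Episodic Markov Decision Process

The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $\mathcal P_h$ and mean rewards $r_h\in[0,1]$. For $z=(s,a)$, write
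$$\mathbb P_hV(z)=\int V\,d\mathcal P_h(\cdot\mid z),\qquad \mathbb B_hV=r_h+\mathbb P_hV .$$
Let $V^\pi_h$ be the value of a policy $\pi$, and let $\pi^*$ be optimal. Put $\operatorname{SubOpt}(\pi;s)=V_1^{\pi^*}(s)-V_1^\pi(s)$.

### 3.2 Assumption of Offline Data

A fixed Markov behavior policy generates $N=N_1+N_2$ independent trajectories with pairs $z_h^\tau=(s_h^\tau,a_h^\tau)$. The first $N_1$ form $\mathcal D_1$ and carry labels $r_h(z_h^\tau)+\epsilon_h^\tau$. The noise is i.i.d., independent of the trajectories, and 1-sub-Gaussian: $\mathbb Ee^{t\epsilon}\le e^{t^2/2}$ for all $t$. The remaining trajectories form the unlabeled set $\mathcal D_2$.

All $N$ trajectories are split, independently of their contents, into folds $\mathcal I_1,\dots,\mathcal I_H$ of size $n=N/H$.

### 3.3 Reproducing Kernel Hilbert Space

Let $\mathcal Z=\mathcal S\times\mathcal A\subset\mathbb R^m$ be compact. Let $k$ be a continuous kernel with $k(z,z)\le1$ and Mercer expansion $k(z,z')=\sum_j\sigma_j\psi_j(z)\psi_j(z')$. Its reproducing kernel Hilbert space $\mathcal H_k$ has norm $\|\cdot\|$ and feature map $\phi(z)=k(z,\cdot)$. The nonzero functions $e_j=\sqrt{\sigma_j}\psi_j$ form an orthonormal basis.

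We identify a parameter $\theta\in\mathcal H_k$ with the function $\langle\theta,\phi(\cdot)\rangle$. With $\|f\|_\Lambda^2=\langle f,\Lambda f\rangle$, Cauchy–Schwarz gives $|f(z)|\le\|f\|_\Lambda\|\phi(z)\|_{\Lambda^{-1}}$.

**Assumption 3.1.** One of the following holds, with constants $a_1,a_2>0$.

- $d$-finite spectrum: $\sigma_j=0$ for $j>d$.
- $d$-exponential decay: $\sigma_j\le a_1e^{-a_2j^d}$, where $d>0$.
- $d$-polynomial decay: $\sigma_j\le a_1j^{-d}$, where $d>1$.

In the last two cases, $\sigma_j^\tau\|\psi_j\|_\infty\le C_\psi$ for all $j$ and $\tau\in[0,1/2)$. We use only $\tau=0$.

**Assumption 3.2.** For every $h$ and measurable $V:\mathcal S\to[0,H]$, we have $\mathbb B_hV\in\mathcal H_k$ and $\|\mathbb B_hV\|\le R_QH$. Also, $\|r_h\|\le\mathscr S$.

Subtracting $\mathbb B_h0$, and then taking $V\equiv H$, gives
$$\|\mathbb P_hV\|\le2R_QH,\qquad\|1\|\le2R_Q.\tag{1}$$

Throughout, $C$ denotes a constant depending only on $R_Q$, $\mathscr S$ and the constants of Assumption 3.1. For finite spectrum it does not depend on $d$.

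### 3.4 Pessimistic Value Iteration and Kernel Setting

The $\alpha$-ridge fit to pairs $(z_i,y_i)$ minimizes $\sum_i(y_i-f(z_i))^2+\alpha\|f\|^2$ over $\mathcal H_k$. Set $\lambda=1+1/N$ and
$$\Sigma_h=\sum_{\tau\in\mathcal I_h}\phi(z_h^\tau)\phi(z_h^\tau)^\top,\qquad\Lambda_h=\Sigma_h+\lambda I,\qquad w_h(z)=\|\phi(z)\|_{\Lambda_h^{-1}}.$$

Given rewards $\tilde r_h$ and a scale $B$, PEVI starts from $\widehat V_{H+1}=0$ and runs backward. At step $h$, let $f_h$ be the $\lambda$-ridge fit to the targets $\tilde r_h(z_h^\tau)+\widehat V_{h+1}(s_{h+1}^\tau)$ at the points $z_h^\tau$, $\tau\in\mathcal I_h$. Set
$$\widehat Q_h=\operatorname{clip}_h(f_h-Bw_h),\qquad\widehat V_h(s)=\max_a\widehat Q_h(s,a),$$
where $\operatorname{clip}_h$ truncates to $[0,H-h+1]$. The output $\hat\pi$ is greedy for $\widehat Q$.

## 4 Unsupervised Data Sharing

Set $\nu=1+1/N_1$ and
$$\Lambda_h^{\mathcal D_1}=\sum_{\tau\le N_1}\phi(z_h^\tau)\phi(z_h^\tau)^\top+\nu I,\qquad u_h(z)=\|\phi(z)\|_{(\Lambda_h^{\mathcal D_1})^{-1}}.$$

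**Algorithm 1 (LCW).** Given $\beta$ and $B$:

1. Let $\hat r_h$ be the $\nu$-ridge fit to the labels at step $h$.
2. Set $\tilde r_h=\max\{\hat r_h-\beta u_h,0\}$.
3. Run PEVI with the rewards $\tilde r_h$ and return $\hat\pi$.

### 4.1 Pessimistic Reward Estimation

The three regimes enter only through the following quantities, where $L=\log(N/\delta)$.

| Regime | $\kappa$ | $D(x)$ | $\gamma_1$ | $\gamma_2$ |
|---|---|---|---|---|
| Finite spectrum | $0$ | $d$ | $d\log N_1$ | $dL$ |
| Exponential decay | $0$ | $(\log2x)^{1/d}$ | $(\log N_1)^{1+1/d}$ | $L^{1+1/d}$ |
| Polynomial decay | $\frac{m+1}{d+m}$ | $x^\kappa$ | $N_1^\kappa\log N_1$ | $n^\kappa L$ |

In this notation, the parameters $\beta=\beta_h(\delta)$ and $B$ of LCW are
$$\beta=\sqrt\nu\,\mathscr S+b,\qquad b=\sqrt{C_1\gamma_1+\log(1/\delta^2)},\qquad B=C_2H\sqrt{\gamma_2}.\tag{2}$$

One estimate serves for both rewards and transitions.

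**Proposition 4.1.** *Fix $z_1,\dots,z_x\in\mathcal Z$. Put $\Sigma=\sum_i\phi(z_i)\phi(z_i)^\top$ and $\rho=x^{\kappa-1}\in[1/x,1]$. For $\xi\in\mathbb R^x$ define*
$$Z(\xi)=\Big\|\sum_i\xi_i\phi(z_i)\Big\|_{(\Sigma+\rho I)^{-1}}.$$
*Then $Z(\xi)\le\|\xi\|_2$, and the following hold under Assumption 3.1.*

*(a) If $g\in\mathcal H_k$, $\alpha\ge1$, and $f$ is the $\alpha$-ridge fit to the targets $g(z_i)+\xi_i$, then $\|f-g\|_{\Sigma+\alpha I}\le\sqrt\alpha\|g\|+Z(\xi)$.*

*(b) At most $CD(x)$ eigenvalues of $\Sigma$ exceed $\rho$.*

*(c) If the $\xi_i$ are independent and 1-sub-Gaussian, then $\log\mathbb Ee^{Z(\xi)^2/2}\le CD(x)\log2x$.*

*Proof.* See Appendix A.1. ∎

LCW write $\tilde r_h$ as the reward with parameter $\tilde\theta_h$. The opening of their Section 4 places this parameter in the confidence set
$$\mathcal C_h=\{\theta\in\mathcal H_k:\|\theta-\hat r_h\|_{\Lambda_h^{\mathcal D_1}}\le\beta\}.$$
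Their proof also applies their Lemma B.3 to the relabeled data, which requires $\|\tilde r_h\|\le R_QH$. Either property implies the following one when $C_2$ is large.

**Definition 4.2.** The relabeling is *admissible* if, for every $h$, the function $\tilde r_h$ lies in $\mathcal H_k$ and satisfies $\tilde r_h\in\mathcal C_h$ or $\|\tilde r_h\|\le B/4$.

### 4.2 Theoretical Analysis

**Theorem 4.3** (LCW's theorem, with its premise stated). *Let Assumptions 3.1 and 3.2 hold. There are constants $C_1,C_2$, independent of $N_1$, $N$, $H$ and $\delta$, such that Algorithm 1 with parameters (2) has the following property with probability at least $1-2\delta$. If the relabeling is admissible, then for every $s_0$,*
$$\operatorname{SubOpt}(\hat\pi;s_0)\le2\beta\sum_{h=1}^H\mathbb E_{\pi^*}[u_h(z_h)\mid s_1=s_0]+2B\sum_{h=1}^H\mathbb E_{\pi^*}[w_h(z_h)\mid s_1=s_0].\tag{3}$$

*Proof.* See Appendix A.2. ∎

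**Remark 4.4.** For finite spectrum, $C_1$ and $C_2$ depend only on $R_Q$ and $\mathscr S$. The factor $\sqrt d$ that LCW gain by data splitting is therefore retained.

Admissibility is a real restriction, because step 2 of the algorithm can leave $\mathcal H_k$. It cannot simply be deleted.

**Proposition 4.5.** *There are an MDP with $H=1$ and a kernel of rank two, satisfying Assumptions 3.1 and 3.2, with the following property. For all $C_1,C_2>0$ and $\delta\in(0,1/2)$, there are a behavior policy and sizes $N_1,N_2$ for which Algorithm 1 violates (3) with probability greater than $2\delta$.*

*Proof.* See Appendix A.3. ∎

In that example the labels are pessimistic, but their ridge fit extrapolates above the true reward. Keeping them out of the regression prevents this.

**Corollary 4.6.** *Modify Algorithm 1 in two ways:*

- *Form the folds, and hence $w_h$, from $\mathcal D_2$ alone.*
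- *Let $f_h$ be $\tilde r_h$ plus the $\lambda$-ridge fit to the targets $\widehat V_{h+1}(s_{h+1}^\tau)$, $\tau\in\mathcal I_h$.*

*Under Assumptions 3.1 and 3.2, with the parameters of Theorem 4.3, inequality (3) holds for all $s_0$ with probability at least $1-2\delta$. Admissibility is not required.*

*Proof.* See Appendix A.4. ∎

## 5 Conclusion

The kernel data sharing bound follows from one ridge regression estimate and a telescoping sum. A finite net is needed only because the labeled trajectories are used twice. The original algorithm requires a premise on its pessimistic rewards, and the variant of Corollary 4.6 needs neither that premise nor the net.

## A Proof of Main Result

### A.1 Proof of Proposition 4.1

Let $K$ be the Gram matrix of the points, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Its nonzero eigenvalues are those of $\Sigma$. We have $Z(\xi)^2=\xi^\top A\xi$, where $A=K(K+\rho I)^{-1}$ satisfies $0\preceq A\prec I$. Hence $Z(\xi)\le\|\xi\|_2$.

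**(a)** The normal equations read $(\Sigma+\alpha I)(f-g)=\sum_i\xi_i\phi(z_i)-\alpha g$. Take the $(\Sigma+\alpha I)^{-1}$-norm and use $\alpha\ge\rho$.

**(b)** By Fact B.1,
$$\sum_{i>J}\mu_i\le\sum_{j>J}\langle e_j,\Sigma e_j\rangle=\sum_{i=1}^x\sum_{j>J}\sigma_j\psi_j(z_i)^2.$$
Therefore, for a suitable $J$,
$$\sum_i\min\{1,\mu_i/\rho\}\le J+Cx^{2-\kappa}\sum_{j>J}\sigma_j\le CD(x),\tag{4}$$
which implies (b). The choices of $J$ are as follows.

- For finite spectrum, take $J=d$.
- For exponential decay, the tail is at most $Ce^{-a_2J^d/2}$, so $J=\lceil C(\log2x)^{1/d}\rceil$ works.
- For polynomial decay, take $J=\lceil x^\kappa\rceil$. The second term is at most $Cx^{2-\kappa d}\le Cx^\kappa$, since $\kappa(d+1)-2=(m-1)(d-1)/(d+m)\ge0$.

**(c)** Let $G\sim N(0,A)$ be independent of $\xi$. Then
$$\mathbb Ee^{\xi^\top A\xi/2}=\mathbb Ee^{G^\top\xi}\le\mathbb Ee^{\|G\|_2^2/2}=\det(I-A)^{-1/2}=\prod_i(1+\mu_i/\rho)^{1/2}.$$
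Each $t=\mu_i/\rho$ is at most $x^2$, so $\frac12\log(1+t)\le\min\{1,t\}\log2x$. Apply (4). ∎

### A.2 Proof of Theorem 4.3

If $N_1=1$, then $r_h\le\sqrt3\,\mathscr Su_h\le2\beta u_h$, so the right side of (3) is at least $V_1^{\pi^*}(s_0)$. We may thus assume $N_1\ge2$, and also $\delta<1/2$. The definitions then give
$$D(N_1)\log2N_1\le C\gamma_1,\qquad\gamma_1\le H\gamma_2,\qquad\max\{1,\ \log(H/\delta),\ n^\kappa,\ D(n)\log2n\}\le\gamma_2.\tag{5}$$
We choose $C_1$ large, and then $C_2$ large.

**Step 1: rewards.** By (1),
$$1\le\|1\|_{\Lambda_h^{\mathcal D_1}}\,u_h\le\sqrt{N_1+8R_Q^2}\;u_h.$$
Thus $c\le u_h\le1$, where $c=(N_1+8R_Q^2)^{-1/2}$.

Let $Y_h=Z((\epsilon_h^\tau)_{\tau\le N_1})$, computed at the labeled points of step $h$. Put $W_h=e^{(Y_h^2-b^2)/2}$, so that
$$b(Y_h-b)\le(Y_h^2-b^2)/2\le W_h-1.$$
Proposition 4.1(a) gives
$$\|\hat r_h-r_h\|_{\Lambda_h^{\mathcal D_1}}\le\beta+Y_h-b\le\beta+(W_h-1)/b.\tag{6}$$
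Hence $|\hat r_h-r_h|\le\beta u_h+(W_h-c)/b$. Since $r_h\ge0$, it follows that
$$r_h-q_h\le\tilde r_h\le r_h+W_h/b,\qquad\text{where }q_h=2\beta u_h+(W_h-c)/b\ge0.\tag{7}$$

Let $\mathcal E_1$ be the event $2\sum_hW_h\le cH$. Apply Proposition 4.1(c) conditionally on the labeled points. By Markov's inequality and $\log(2/c)\le C\gamma_1$,
$$\Pr(\mathcal E_1\text{ fails})\le(2/c)\,e^{C\gamma_1-b^2/2}\le\delta$$
for large $C_1$.

On $\mathcal E_1$ we have $W_h/b\le H$, because $b\ge1\ge c$. If $\tilde r_h\in\mathcal C_h$, then (6) and the triangle inequality give $\|\tilde r_h\|\le3\beta+H$. By (5), this is at most $B/4$ for large $C_2$. So on $\mathcal E_1$ an admissible relabeling satisfies
$$\|\tilde r_h\|\le B/4,\qquad\tilde r_h\le1+H.\tag{8}$$

**Step 2: transitions.** Put $g_h=\tilde r_h+\mathbb P_h\widehat V_{h+1}$. We find an event $\mathcal E_2$ of probability at least $1-\delta$ on which (8) implies
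$$|f_h-g_h|\le\tfrac12Bw_h\qquad\text{for all }h.\tag{9}$$

Use Proposition 4.1 at the points of fold $h$, with $\rho=n^{\kappa-1}$, and write
$$Z_h(V)=Z\big((V(s_{h+1}^\tau)-\mathbb P_hV(z_h^\tau))_{\tau\in\mathcal I_h}\big).$$
This is a seminorm in $V$, and $Z_h(V)\le2\sqrt n\|V\|_\infty$. The function $\widehat V_{h+1}$ may depend on fold $h$ through the learned rewards, so we compare it with a finite family that does not.

Let $E_h$ be the span of the eigenvectors of $\Sigma_h$ with eigenvalue above $\rho$. Let $\mathcal N_h$ be a $\frac12\sqrt\rho B$-net of the ball of radius $nB$ in $E_h$. By Fact B.2, Proposition 4.1(b) and (5), we can take $\log|\mathcal N_h|\le C\gamma_2$, whatever the value of $B$. Let $\mathcal V_h$ consist of the functions
$$V_v(s)=\max_a\Big[\operatorname{clip}_h(\Lambda_h^{-1}v-Bw_h)\,\mathbf 1\{Bw_h\le4H\}\Big](s,a),\qquad v\in\mathcal N_h,$$
and put $\mathcal V_{H+1}=\{0\}$.

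The family $\mathcal V_{h+1}$ depends only on fold $h+1$. Condition on that fold and on $(z_h^\tau)_{\tau\in\mathcal I_h}$. For $V\in\mathcal V_{h+1}$, the coordinates defining $Z_h(V/H)$ are then independent, and they are 1-sub-Gaussian by Fact B.3. Proposition 4.1(c), Markov's inequality and a union bound give an event $\mathcal E_2$ of probability at least $1-\delta$ on which
$$Z_h(V)\le CH\sqrt{\gamma_2}\qquad\text{for all }h\text{ and }V\in\mathcal V_{h+1}.\tag{10}$$

Assume (8) and (10), and argue by backward induction. Suppose $\widehat V_{h+1}$ is uniformly within $4H\sqrt\rho$ of a member of $\mathcal V_{h+1}$, as holds for $h=H$. Write $Z_h=Z_h(\widehat V_{h+1})$. By (1) and $n\rho\le\gamma_2$,
$$\|g_h\|+Z_h\le B/4+2R_QH+CH\sqrt{\gamma_2}+8H\sqrt{n\rho}\le B/3$$
for large $C_2$. Since $\lambda\le2$, Proposition 4.1(a) gives (9) at step $h$.

It remains to approximate $\widehat V_h$. Since $g_h\le2H$, inequality (9) shows that $\widehat Q_h=0$ wherever $Bw_h>4H$. The normal equations give
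$$\Lambda_hf_h=\Sigma_hg_h+\zeta,\qquad\text{where }\|\zeta\|_{(\Sigma_h+\rho I)^{-1}}=Z_h.$$
Thus $\|\Lambda_hf_h\|\le n\|g_h\|+\sqrt{n+1}\,Z_h\le nB$. On $E_h^\perp$ we have $\Sigma_h\preceq\rho I$, so the component of $\Lambda_hf_h$ in $E_h^\perp$ has norm at most
$$\rho\|g_h\|+\sqrt{2\rho}\,Z_h\le\tfrac12\sqrt\rho B.$$
Hence $\|\Lambda_hf_h-v\|\le\sqrt\rho B$ for some $v\in\mathcal N_h$. As $\Lambda_h\succeq I$, this gives $|f_h-\Lambda_h^{-1}v|\le\sqrt\rho Bw_h$. Therefore $\|\widehat V_h-V_v\|_\infty\le4H\sqrt\rho$, which closes the induction.

**Step 3: telescoping.** By (7) and (9),
$$\mathbb B_h\widehat V_{h+1}-q_h-2Bw_h\le f_h-Bw_h\le\mathbb B_h\widehat V_{h+1}+W_h/b.$$
Clipping moves the middle term toward $\mathbb B_h\widehat V_{h+1}\in[0,H-h+1]$ without passing it. So $\widehat Q_h$ obeys the same bounds.

Along $\pi^*$ we have $\widehat V_h(s_h)\ge\widehat Q_h(z_h)$, and along $\hat\pi$ equality holds. Taking expectations from $s_1=s_0$ and summing over $h$ gives
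$$V_1^{\pi^*}(s_0)-\sum_h\mathbb E_{\pi^*}[q_h+2Bw_h]\le\widehat V_1(s_0)\le V_1^{\hat\pi}(s_0)+\sum_hW_h/b.$$
Consequently,
$$\operatorname{SubOpt}(\hat\pi;s_0)\le\sum_h\mathbb E_{\pi^*}[2\beta u_h+2Bw_h]+\frac1b\Big(2\sum_hW_h-cH\Big).$$
The last term is nonpositive on $\mathcal E_1$, and $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-2\delta$. ∎

### A.3 Proof of Proposition 4.5

Take $H=1$, one state, actions $a\in[0,1]$, noiseless labels, and
$$\phi(a)=(1+a,\ a)/\sqrt5,\qquad r(a)=(1-a)/2.$$
Then $\mathcal H_k$ consists of the affine functions, with $\|r\|=5/2$ and $\|1\|=\sqrt{10}$. The assumptions hold with $d=2$, $\mathscr S=5/2$ and $R_Q=6$. The optimal action is $0$.

Put $T=N_1+5\nu$. Since $\beta=O(\sqrt{\log N_1})$, we can fix $N_1\ge10$ with $\beta/\sqrt T\le1/8$. Let $F$ be the event that every labeled action is $0$. On $F$,
$$\hat r(a)=\frac{N_1(1+a)}{2T},\qquad u(a)^2=\frac{(1+a)^2}{T}+\frac{a^2}{5\nu}.$$
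With $t=N_1/(2T)-\beta/\sqrt T\in(0,1/2)$, these formulas give
$$\tilde r(0)=\tilde r'(0)=t,\qquad\tilde r(a)\le t(1+a).$$

Fix $\varepsilon\in(0,1)$ with $\tilde r(\varepsilon)>t$. Let $g$ be the affine function that agrees with $\tilde r$ at $0$ and $\varepsilon$. Its slope lies in $(0,t]$, so it is strictly increasing and takes values in $(0,1)$.

Let the behavior policy play $\varepsilon$ with probability $p>0$, and $0$ otherwise. Choose $p$ so small that $\Pr(F)=(1-p)^{N_1}>2\delta$. On $F$, every regression target agrees with $g$. Proposition 4.1(a) gives $|f_1-g|\le\sqrt2\|g\|w_1$.

Now let $N_2\to\infty$. Almost surely, $\Lambda_1/N$ tends to a positive definite matrix. Hence $\|w_1\|_\infty=O(N^{-1/2})$, while $B=O(\sqrt{\log N})$. On $F$ it follows that $\widehat Q_1\to g$ uniformly. All greedy actions then tend to $1$, and the suboptimality tends to $1/2$.

The right side of (3) tends to $2\beta/\sqrt T\le1/4$. So for large $N_2$, inequality (3) fails with probability greater than $2\delta$. ∎

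### A.4 Proof of Corollary 4.6

Inequality (7) and Step 3 do not use admissibility, so it suffices to prove (9). Now $\widehat V_{h+1}$ depends only on $\mathcal D_1$ and the later folds, which are independent of fold $h$. Condition on these and on the points $(z_h^\tau)_{\tau\in\mathcal I_h}$, of which there are at most $n$.

By Fact B.3, Proposition 4.1(c), Markov's inequality and a union bound over $h$, with probability at least $1-\delta$,
$$Z_h(\widehat V_{h+1})\le CH\sqrt{\gamma_2}\qquad\text{for all }h.$$
Proposition 4.1(a) with $g=\mathbb P_h\widehat V_{h+1}$, together with (1), gives (9) for large $C_2$. ∎

## B Supporting Facts

These three textbook facts are the only results quoted in the proofs.

**Fact B.1** (Fan, 1949). For a positive semidefinite operator $\Sigma$ of finite rank and orthonormal vectors $e_1,\dots,e_J$, the sum $\sum_{j\le J}\langle e_j,\Sigma e_j\rangle$ is at most the sum of the $J$ largest eigenvalues of $\Sigma$.

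**Fact B.2** (Vershynin, 2018, Corollary 4.2.13). A ball of radius $R$ in a $J$-dimensional Euclidean space has an $\eta$-net of size at most $(1+2R/\eta)^J$.

**Fact B.3** (Hoeffding, 1963). If $X\in[0,1]$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/8}$ for every real $t$.
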